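# Instance-Optimal Linear Programs for the Fuzzy Models of MV-Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal fuzzy model of an MV-Datalog instance is the optimum of a linear program with one constraint for each ground rule of the oblivious chase. Lanzinger, Sferrazza and Gottlob, who gave this characterisation, raised the question of using fewer ground rules. We determine how far the number of constraints can be reduced by linear programs that, like theirs, describe all fuzzy models on the atoms of the chase.

For every program we compute a rewriting from which a greedy procedure selects ground rules. On every database, the resulting linear program is smallest possible up to a factor that depends only on the program. The lower bound is unconditional and allows arbitrary auxiliary variables and a small constant error. When rules need only hold to a degree $K<1$, the rewritten rules carry individual thresholds.

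If only the answers to a query are required, optimality persists for non-recursive programs and for $K<1$, up to a term linear in the number of inputs and answers. For recursive programs with $K=1$ it can fail by any polynomial.

## 1 Introduction

Rule-based systems are often run on facts that come with a confidence score, such as labels produced by an image classifier. MV-Datalog (Lanzinger et al. 2022) reads these scores as truth degrees in Łukasiewicz logic. Its main characterisation separates the structure of the data from the scores. The oblivious chase, run without the scores, determines a system of linear constraints, and the scores then fix some of the variables. The same system can be reused when scores are revised or when a derived fact is later observed.

This system can be large. For example, a rule that looks for four images related in a cycle can have order $m^2$ ground instances on $m$ facts. Splitting the rule in two ways, and letting the data choose between them, reduces this to $O(m^{3/2})$.

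A linear program has further options, since it may use variables that stand for no atom and constraints that stand for no rule. In combinatorial optimisation this freedom can give exponential savings over dynamic programming. We show that, for describing the fuzzy models of a fixed program, it saves only a constant factor on every database.

**Related Work.** Lanzinger et al. (2022) name the reduction of the number of ground rules as a goal for further work. Lanzinger et al. (2024) compute truth degrees for arbitrary t-norms by a truth-greedy chase. That procedure branches on the given scores and does not describe the set of models.

Tree decompositions are a standard way to shrink groundings (Morak and Woltran 2012) and linear programs (Kolman and Koutecký 2015; Capelli et al. 2022). Data-dependent choices of decomposition appear in Alon et al. (1997) and Abo Khamis et al. (2017). Worst-case lower bounds in terms of width are known for monotone and semiring circuits (Komarath et al. 2020; Fan et al. 2024). For linear programs, Aboulker et al. (2019) and Faenza et al. (2022) give bounds exponential in treewidth for certain families of 0/1 problems. These results do not determine the optimal size of a linear program for an individual database.

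Our lower bound starts from the factorisation argument of Yannakakis (1991). Chan et al. (2016) approximate the factors by functions of few coordinates, and so compare linear programs of size $n^{d/2}$ with $d$ rounds of the Sherali–Adams hierarchy (see also Kothari et al. 2017). We follow this idea with a weighted count that loses only a constant factor and applies to any set of ground rules.

The closest precedent for our Lemma 2 is the characterisation of Sherali–Adams exactness through the width of valued cores by Carbonnel et al. (2022). To handle recursion we use locally acyclic covers in the spirit of Otto (2012). We build them by iterating the modular equations of Atserias and Kolaitis (2021), in the manner of the unwinding construction of Hubička et al. (2022).

**Contributions.** All results concern rules without existential quantification.

- For every program and every database, we construct a linear description of the fuzzy models whose size is optimal up to a factor depending only on the program (Theorem 1). Recursion and repeated relation symbols are allowed.
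- We deduce that the optimal worst-case size over $n$ constants is $\Theta(n^w)$ for an integer $w$ that is computable from the program (Corollary 1).
- For linear programs that need only compute query answers, we obtain the same optimality if the program is non-recursive or $K<1$, up to a term linear in the number of inputs and answers (Theorem 2). For $K=1$ and every $k$, we give a recursive program and databases of $m$ facts on which a linear program of size $O(m)$ computes the answer, while every set of ground rules that does so has total length $\Omega(m^k)$ (Theorem 3).

**Structure.** Section 2 fixes notation. Section 3 proves the main theorem, and Section 4 treats query answers. Section 5 lists open questions. The lemmas are proved in Appendix A.

## 2 Preliminaries

**Rules and Costs.** A program comes with a finite relational signature, whose maximum arity we denote by $a$. A rule has the form $B_1\otimes\dots\otimes B_\ell\to H$ with $\ell\ge1$. Its body is a multiset, and every head variable occurs in the body. Rules contain no constants. This loses nothing, since the constants of a program can be folded into its relation symbols, which merely renames ground atoms and ground rules.

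We work with the *cost* $c(G)=1-\nu(G)$ of a ground atom in place of its truth degree $\nu(G)$. A *graded rule* is a rule with a rational *tolerance* $\kappa\in[0,1)$, and a *graded program* is a finite set of graded rules. The *slack* of a ground graded rule $\gamma$ is
$$\mathrm{sl}(\gamma,c)=\sum_{i=1}^{\ell}c(B_i)+\kappa-c(H),$$
and $c$ *satisfies* $\gamma$ if the slack is nonnegative. The Łukasiewicz truth degree of the rule is $\min\{1,\sum_i c(B_i)+1-c(H)\}$. Hence an MV-Datalog program with rational parameter $K\in(0,1]$ is a graded program in which every tolerance is $1-K$.

A *model* of $\Pi$ over a finite set $N$ assigns costs in $[0,1]$ to all ground atoms over $N$ and satisfies all ground rules over $N$. If $\omega$ is a model over $W$ and $x\colon N\to W$ is any map, then $\omega\circ x$ is a model over $N$.

**Derivations.** Let $\Gamma$ be a finite set of ground graded rules, $D$ a finite set of atoms, and $d\in[0,1]^D$. A *derivation* of $G$ is a finite tree labelled by atoms, with root $G$ and leaves in $D$, in which each inner node and its children form a rule of $\Gamma$. Its *tolerance* is the sum of the tolerances at its inner nodes. Its *price* is its tolerance plus the sum of $d$ over its leaves.

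Let $\mathrm{val}_d(G)$ be the minimum of $1$ and the infimum of the prices of derivations of $G$. Joining derivations shows that $\mathrm{val}_d$ satisfies $\Gamma$. Summing slacks along a derivation shows that it is the greatest cost assignment that satisfies $\Gamma$ and is at most $d$ on $D$. For rational $d$, all prices have a common denominator, so every value below $1$ is attained by a derivation.

**Oblivious Chase.** A finite set $A$ of ground atoms is *closed* if it contains the head of every ground rule of $\Pi$ whose body it contains. Let $\Gamma(\Pi,A)$ be the set of these ground rules. The closed sets are exactly the results of the oblivious chase on databases, and $\Gamma(\Pi,A)$ is the set of ground rules that the chase applies. For $\varepsilon\ge0$ put
$$M_\varepsilon(\Pi,A)=\{c\in[0,1]^A : \mathrm{sl}(\gamma,c)\ge-\varepsilon\text{ for all }\gamma\in\Gamma(\Pi,A)\}.$$
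A point of $M_0(\Pi,A)$ becomes a model when all other atoms receive cost $1$. For MV-Datalog and $\varepsilon<K$, the set $M_\varepsilon(\Pi,A)$ thus represents the $(K-\varepsilon)$-fuzzy models that are false outside $A$.

**Linear Programs.** A linear program (LP) is here a finite system of linear equations and non-strict inequalities with real coefficients. Its *size* is the number of inequalities. We write $\mathrm{LP}_A(\Gamma)$ for the system with the bounds $0\le c(G)\le1$ for each atom in $A$ or in $\Gamma$, and with $\mathrm{sl}(\gamma,c)\ge0$ for each $\gamma\in\Gamma$.

We use Farkas' lemma in its affine form. An affine function that is nonnegative on the solutions of a feasible LP is the sum of a nonnegative constant, a nonnegative combination of the slacks of the inequalities, and a linear combination of the equations.

**Tree Decompositions.** A tree decomposition of a hypergraph is a tree with a *bag* of vertices at each node. Every hyperedge lies in a bag, and the bags containing any one vertex form a subtree. The hypergraph of a rule has one hyperedge for the variables of each atom, including the head.

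## 3 Optimal Linear Programs for Fuzzy Models

In this section we specify the linear programs under consideration and state the main theorem. We then determine when a ground rule can be replaced by smaller ones, and show that every LP must pay for the cases in which it cannot.

### 3.1 Formulations

**Definition 1.** Let $A$ be closed. An *$\varepsilon$-formulation* of $(\Pi,A)$ is an LP, in the variables $c(G)$ for $G\in A$ and any auxiliary variables, whose projection $Q$ to the variables $c(G)$ satisfies
$$M_0(\Pi,A)\subseteq Q\subseteq M_\varepsilon(\Pi,A).$$
A *formulation* is a $0$-formulation.

The LP $\mathrm{Opt}_K$ of Lanzinger et al. (2022) is the formulation $\mathrm{LP}_A(\Gamma(\Pi,A))$, together with an objective and the equations $c(G)=1-\tau(G)$ for the fuzzy database $\tau$. Any other formulation can take its place.

Conversely, suppose an LP keeps all costs in $[0,1]$. Suppose also that, for every $\tau$ with chase result $A$, it is feasible with these equations exactly when $(\Pi,\tau)$ is $K$-satisfiable. Databases defined on all of $A$ show that $Q$ and $M_0(\Pi,A)$ agree on $[0,1)^A$. Both are closed convex subsets of $[0,1]^A$ containing $0$, so they are equal. Definition 1 therefore captures the possible replacements for $\mathrm{Opt}_K$ whose constraints depend only on $\Pi$ and $A$.

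A *rewriting* of $\Pi$ is a graded program, possibly with additional relation symbols, whose models restrict to exactly the models of $\Pi$ over every finite set.

**Theorem 1.** *From a graded program $\Pi$ one can compute a rewriting $\Pi^*$ for which there are constants $C,\varepsilon>0$ with the following property. For every closed set $A$ one can select, in time polynomial in $|A|$, a set $\Gamma^*$ of ground rules of $\Pi^*$ such that:*

1. *$\mathrm{LP}_A(\Gamma^*)$ is a formulation of $(\Pi,A)$.*
2. *If $(\Pi,A)$ has an $\varepsilon$-formulation of size $R$, then $\mathrm{LP}_A(\Gamma^*)$ has size at most $CR$.*

*If $\Pi$ is an MV-Datalog program with $K=1$, then so is $\Pi^*$.*

### 3.2 Characterising the Necessary Ground Rules

From now on we assume that $\Pi$ is closed under identifying variables within a rule. This adds finitely many rules and no new ground rules. Every ground rule is then $h(\rho)$ for some $\rho\in\Pi$ and some injective $h$.

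Let $\rho\in\Pi$ have variable set $V$. A *family* for $\rho$ is a downward closed set $\mathcal F\subseteq2^V$ that contains the variable set of every atom of $\rho$. Its members are the sets of variables that a replacement for $\rho$ may mention together.

**Definition 2.** An *$\mathcal F$-local consequence* is a pair $(r,g)$, where $r$ is a graded rule over the signature of $\Pi$ and $g\colon\mathrm{vars}(r)\to V$, such that:

1. Every model of $\Pi$ is a model of $r$, and the tolerance of $r$ is a sum of tolerances of $\Pi$, with repetitions allowed.
2. $g$ maps the head of $r$ to the head of $\rho$, and each body atom of $r$ to a body atom of $\rho$.
3. $r$ has a tree decomposition in which $g$ maps each bag injectively onto a member of $\mathcal F$.

The family $\mathcal F$ is *sufficient* if there are finitely many $\mathcal F$-local consequences $(r_i,g_i)$, called *witnesses*, such that every assignment of costs in $[0,1]$ to the atoms of $\rho$ that satisfies all $g_i(r_i)$ also satisfies $\rho$. Here the elements of $V$ are treated as constants.

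The family $2^V$ is sufficient, with witness $(\rho,\mathrm{id})$. Witnesses can be cut into small rules in the usual way.

**Lemma 1.** *From a graded rule $r$ and a tree decomposition of it, one can compute a graded program $\mathrm{split}(r)$ with the following properties.*

1. *The variables of each rule lie in one bag. Each atom is an atom of $r$ or has a fresh relation symbol. Each tolerance is $0$ or that of $r$.*
2. *Every model of $r$ extends to a model of $\mathrm{split}(r)$.*
3. *For every grounding $h$ and all costs $c$, we have $\mathrm{sl}(h(r),c)=\sum_{s\in\mathrm{split}(r)}\mathrm{sl}(h(s),c)$.*

For a model $\omega$ of $\Pi$ over $W$, define $f_\omega\colon W^V\to\mathbb R_{\ge0}$ by $f_\omega(z)=\mathrm{sl}(z(\rho),\omega)$. Call a function on $W^V$ *$\mathcal F$-decomposable* if it equals $\sum_{S\in\mathcal F}f_S$, where each $f_S$ is nonnegative and depends only on $z|_S$. The next lemma says that a single finite model certifies every failure of sufficiency.

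**Lemma 2.** *A family $\mathcal F$ is sufficient for $\rho$ if and only if $f_\omega$ is $\mathcal F$-decomposable for every model $\omega$ of $\Pi$. Sufficiency is decidable, and witnesses can be computed.*

Such a certificate lets us extract combinatorial information from an arbitrary LP.

**Lemma 3.** *Suppose $\mathcal F$ is not sufficient for $\rho$. Then there are $C,\varepsilon>0$ such that the following holds for every closed $A$. If $(\Pi,A)$ has an $\varepsilon$-formulation of size $R$, there is a collection $\mathcal H$ of at most $C(R+1)$ sets of constants such that every injective $h$ with $h(\rho)\in\Gamma(\Pi,A)$ has $h(S)\in\mathcal H$ for some $S\in2^V\setminus\mathcal F$.*

Finally, the atoms themselves must be paid for.

**Lemma 4.** *For all $\varepsilon\ge0$, every $\varepsilon$-formulation of $(\Pi,A)$ has size at least $|A|/C$, where $C$ depends only on the signature.*

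*Proof of Theorem 1.* By Lemma 2 we can compute witnesses for every rule $\rho$ and every sufficient family, using $(\rho,\mathrm{id})$ with a single bag for $2^V$. Let $\Pi^*$ be the union of $\Pi$ and the programs $\mathrm{split}(r)$ of all witnesses, with disjoint sets of fresh symbols. By Lemma 1 it is a rewriting of $\Pi$. If all tolerances of $\Pi$ are $0$, so are those of $\Pi^*$.

The selection procedure maintains a downward closed collection $\mathcal M$ of *marked* sets of constants. Initially a set is marked if its elements occur together in an atom of $A$. We process the pairs $(\rho,h)$ with $h$ injective and $h(\rho)\in\Gamma(\Pi,A)$ in any order, as follows.

1. Let $\mathcal F=\{S\subseteq V:h(S)\in\mathcal M\}$. This is a family for $\rho$.
2. If $\mathcal F$ is not sufficient, call the pair *expensive of type $(\rho,\mathcal F)$*, mark all subsets of $h(V)$, and replace $\mathcal F$ by $2^V$.
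3. For each witness $(r,g)$ of $(\rho,\mathcal F)$ and each $s\in\mathrm{split}(r)$, add $h(g(s))$ to the set $\Gamma^*$.

For fixed $\Pi$ this takes polynomial time.

We first prove statement 1. Every point of $M_0(\Pi,A)$ extends to a model of $\Pi$ and then to a model of $\Pi^*$, which satisfies $\Gamma^*$. Conversely, let $c$ solve $\mathrm{LP}_A(\Gamma^*)$ and consider a pair $(\rho,h)$. By Lemma 1(3), $c\circ h$ satisfies $g(r)$ for every witness used in step 3. By sufficiency it satisfies $\rho$. Hence $c$ satisfies all of $\Gamma(\Pi,A)$.

For statement 2, choose $\varepsilon>0$ no larger than any of the finitely many values supplied by Lemma 3, and consider an $\varepsilon$-formulation of size $R$. The case $A=\emptyset$ is trivial. Otherwise Lemma 4 gives $R\ge1$ and $|A|=O(R)$.

Fix a type $(\rho,\mathcal F)$ and take $\mathcal H$ from Lemma 3. Every expensive pair of this type has $h(S)\in\mathcal H$ for some $S\notin\mathcal F$. By step 1, the set $h(S)$ is unmarked when the pair is reached, and step 2 marks it. So there are at most $|\mathcal H|=O(R)$ expensive pairs of this type.

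There are boundedly many types, and each atom of $A$ and each expensive pair marks boundedly many sets. Thus $|\mathcal M|=O(R)$ at the end. By Lemma 1(1), the constants of each rule in $\Gamma^*$ form a marked set. Marked sets have bounded size, so each supports boundedly many ground rules of $\Pi^*$. Hence $|\Gamma^*|=O(R)$, and $\mathrm{LP}_A(\Gamma^*)$ has size $O(R)$. ∎

### 3.3 How Much Can Be Saved

For some programs the oblivious chase cannot be improved by more than a constant factor on any database.

**Example 1.** Consider $T(x,y)\otimes T(y,z)\to T(x,z)$ with $K=1$, and the model $\omega(T(i,j))=|i-j|$ over $\{0,1\}$. The function $f_\omega$ is positive only at $(0,1,0)$ and $(1,0,1)$. A nonnegative summand that ignores a coordinate must therefore vanish. By Lemma 2, the proper subsets of $\{x,y,z\}$ do not form a sufficient family.

The collection in Lemma 3 must then contain the set of constants of every ground rule with three distinct constants. There are only $O(|A|)$ other ground rules. With Lemma 4, it follows that $\mathrm{Opt}_1$ is within a constant factor of the smallest formulation on every database.

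For other programs the procedure finds savings that depend on the data.

**Example 2.** Consider $m$ facts and the rule
$$E_1(x_1,x_2)\otimes E_2(x_2,x_3)\otimes E_3(x_3,x_4)\otimes E_4(x_4,x_1)\to\mathit{Goal}.$$
Following Alon et al. (1997), call a constant *heavy* if it occurs in more than $\sqrt m$ facts. There are $O(m^{3/2})$ two-edge paths with a heavy end or a middle that is not heavy. Every 4-cycle consists of two such paths with common ends. Deriving auxiliary atoms on the ends of these paths and joining them gives a formulation of size $O(m^{3/2})$. By Theorem 1 the greedy procedure meets this bound in every processing order, although it never inspects a degree.

Let $w(\Pi)$ be the least $w\ge a$ such that, for every $\rho\in\Pi$, the sets of at most $w$ variables form a sufficient family.

**Corollary 1.** *The integer $w=w(\Pi)$ is computable. The least size of a formulation, maximised over closed sets with at most $n$ constants, is $\Theta(n^w)$. Moreover, $w$ is the least integer that is at least $a$ and bounds the number of variables per rule in some rewriting of $\Pi$.*

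*Proof.* Computability follows from Lemma 2. Splitting the witnesses gives a rewriting with at most $w$ variables per rule. Any rewriting with at most $v\ge a$ variables per rule gives formulations of size $O(n^v)$: ground it completely, and fix the cost of the original atoms outside $A$ to $1$.

It remains to prove the bound $\Omega(n^w)$. Let $A$ consist of all atoms over $n$ constants. If $w=a$, apply Lemma 4. Otherwise the sets of fewer than $w$ variables are insufficient for some rule with $k\ge w$ variables. That rule has $\Theta(n^k)$ injective groundings, and a set of at least $w$ constants lies in the image of $O(n^{k-w})$ of them. The collection in Lemma 3 therefore has $\Omega(n^w)$ members. ∎

## 4 Linear Programs for Query Answers

A formulation allows observations about any atom and reports on every atom. Applications may need less. Call a relation symbol an *input symbol* if it occurs in no head, and designate some of the other symbols as *output symbols*. For a finite set $D$ of input atoms, let $O_D$ be the set of output atoms in its chase.

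For $d\in[0,1]^D$, let $\mu_d$ be the restriction to $O_D$ of $\mathrm{val}_d$, taken over the ground rules of the chase. These are the costs of the answers in the minimal $K$-fuzzy model.

**Definition 3.** An LP whose variables include those for $D\cup O_D$ *answers* $(\Pi,D)$ if the following holds for every $d\in[0,1]^D$. When the input variables are fixed to $d$, the projection of the solutions to the output variables has greatest element $\mu_d$.

### 4.1 Bounded Derivations

**Theorem 2.** *Let $\Pi$ be an MV-Datalog program with parameter $K$, and suppose that $\Pi$ is non-recursive or $K<1$. There are a graded program $\Pi^*$ and a constant $C$ with the following property. For every $D$ one can select in polynomial time a set $\Gamma^*$ of ground rules of $\Pi^*$ such that $\mathrm{LP}_{D\cup O_D}(\Gamma^*)$ answers $(\Pi,D)$ and has size at most*
$$C\,(R+|D|+|O_D|),$$
*where $R$ is the least size of an LP that answers $(\Pi,D)$.*

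*Proof.* Only derivations of tolerance below $1$ affect $\mu_d$. These have boundedly many inner nodes, either because $\Pi$ is non-recursive or because each inner node contributes $1-K>0$. They therefore have finitely many shapes as trees of rules.

For each shape with input leaves and an output root, unify each inner body atom with the head below it. Take the rule from the leaves to the root, with the tolerance of the tree. Let $\Pi'$ be the resulting graded program over the input and output symbols. The set $A=D\cup O_D$ is closed under $\Pi'$, and
$$M_0(\Pi',A)=\{(d,o)\in[0,1]^A:o\le\mu_d\}.$$

Every formulation of $(\Pi',A)$ thus answers $(\Pi,D)$. Conversely, take an answering LP of size $R$ and rename its output variables to $o'$. Adding $o\le o'$ and the bounds on $d$ and $o$ gives a formulation of size at most $R+3|A|$. Now apply Theorem 1 to $\Pi'$. ∎

### 4.2 Unbounded Derivations

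The hypothesis of Theorem 2 cannot be dropped. We encode minimum-cost perfect matching, which is easy for LPs and hard for $(\min,+)$ circuits. The final counting argument is that of Jerrum and Snir (1982). The added difficulty is that the facts steering the computation have variable costs too. We arrange for every derivation to use them equally often.

**Theorem 3.** *Let $K=1$. For every $k\ge1$ there are a recursive MV-Datalog program $\Pi$, with one nullary output $\mathit{Goal}$, and arbitrarily large input sets $D$ such that, with $m=|D|$:*

1. *An LP of size $O(m)$ answers $(\Pi,D)$.*
2. *Every finite set $\Gamma$ of ground graded rules for which $\mathrm{LP}_{D\cup\{\mathit{Goal}\}}(\Gamma)$ answers $(\Pi,D)$ has $\Omega(m^k)$ atom occurrences.*

*Proof.* Put $\ell=3k+3$. With $\mathbf u,\mathbf v$ denoting triples of variables and $p$ ranging over $[\ell]=\{1,\dots,\ell\}$, the program is
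$$\begin{aligned}
\mathit{First}(t)&\to\mathit{Skip}(t)\\
\mathit{Skip}(t)\otimes\mathit{Row}(t,t',\mathbf u)&\to\mathit{Skip}(t')\\
\mathit{Skip}(t)\otimes\mathit{Row}(t,t',\mathbf u)&\to\mathit{Keep}(t',\mathbf u)\\
\mathit{Keep}(t,\mathbf u)\otimes\mathit{Row}(t,t',\mathbf v)&\to\mathit{Keep}(t',\mathbf u)\\
\mathit{Keep}(t,\mathbf u)\otimes\mathit{Last}(t)&\to\mathit{Add}(\mathbf u)\\
\mathit{Start}(i,x)&\to P(i,x,\dots,x)\\
P(i,x_1,\dots,x_\ell)\otimes\mathit{Add}(x_p,j,y)\otimes E_p(i,i',j)&\to P(i',x_1,\dots,x_{p-1},y,x_{p+1},\dots,x_\ell)\\
P(i,x_1,\dots,x_\ell)\otimes\mathit{End}(i)&\to\mathit{Goal}.
\end{aligned}$$

For $b\ge1$ put $n=\ell b$. Let $\mathbf u_1,\dots,\mathbf u_e$ list the triples $(X,j,X\cup\{j\})$ with $X\subseteq[b]$ and $j\in[b]\setminus X$, where subsets serve as constants. The set $D$ consists of:

- the *table facts* $\mathit{First}(t_0)$, $\mathit{Last}(t_e)$ and $\mathit{Row}(t_{i-1},t_i,\mathbf u_i)$ for $i\in[e]$, with distinct constants $t_i$;
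- the facts $\mathit{Start}(0,\emptyset)$ and $\mathit{End}(n)$;
- the *edges* $E_p(i-1,i,j)$ for $i\in[n]$, $p\in[\ell]$ and $j\in[b]$.

Thus $m=b2^{b-1}+n^2+4$. We view $E_p(i-1,i,j)$ as the edge from $i$ to $(p,j)$ in the complete bipartite graph $K_{n,n}$.

Exactly the atoms $\mathit{Add}(\mathbf u_i)$ are derivable for $\mathit{Add}$, and each of their derivations uses every table fact once. A derivation of $\mathit{Goal}$ chooses a pair $(p,j)$ for each $i=1,\dots,n$, and the arguments $x_p$ ensure that no pair is chosen twice. These derivations therefore correspond to the perfect matchings. The price for a matching is its cost plus the linear form
$$L(d)=d(\mathit{Start}(0,\emptyset))+d(\mathit{End}(n))+n\sum_{G\text{ a table fact}}d(G).$$
By duality for the assignment problem, the constraints
$$c(\mathit{Goal})\le L(d)+\sum_i\alpha_i+\sum_{p,j}\beta_{p,j},\qquad \alpha_i+\beta_{p,j}\le d(E_p(i-1,i,j)),$$
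together with the bounds on all costs, answer $(\Pi,D)$. This proves statement 1.

Now let $\Gamma$ be as in statement 2. Using fresh atoms, we split its rules so that bodies have at most two atoms. This increases the number of atom occurrences by at most a constant factor. Since its LP is feasible for every $d$, the assignment $\mathrm{val}_d$ over $\Gamma$ is its greatest solution. Hence $\mathrm{val}_d(\mathit{Goal})=\mu_d(\mathit{Goal})$.

In the rest of the proof, derivations use $\Gamma$, and all facts other than edges have cost $0$. The leaves of any derivation of $\mathit{Goal}$ with tolerance below $1$ contain a perfect matching. Otherwise, giving its edges cost $0$ and all other edges cost $1$ would make its price less than $\mu_d(\mathit{Goal})=1$.

For a perfect matching $\sigma$, give its edges cost $1/(2n)$ and all other edges cost $1$. Some derivation of $\mathit{Goal}$ has price $1/2$. By the previous paragraph it has tolerance $0$, and its edge leaves are the edges of $\sigma$, each occurring once. Descending always to a child with the most edge leaves, we find a node with $j\in[n/3,2n/3]$ of them. Let $G_\sigma$ be its atom and $\sigma_0\subseteq\sigma$ the set of edges below it.

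Suppose $G_\sigma=G_{\sigma'}$. Exchanging the two subtrees gives two derivations of tolerance $0$ with $2n$ edge leaves in total. The edge leaves of each contain a perfect matching, so they form one. Hence $\sigma_0$ and $\sigma_0'$ cover the same vertices.

One atom therefore serves at most $j!\,(n-j)!=n!/\binom nj\le n!\,2^{-n/3}$ matchings. So $\Gamma$ has at least $2^{n/3}=2^{(k+1)b}=\Omega(m^k)$ distinct atoms. ∎

## 5 Conclusion & Outlook

For describing the fuzzy models of a fixed MV-Datalog program, greedily selected ground rules of one rewriting are as succinct as arbitrary linear programs, up to a constant factor, on every database. When only answers are needed, linear programs can be smaller by any polynomial. Beyond the term linear in inputs and answers, such a gain requires both recursion and $K=1$.

Our bounds concern the size of the LP and not running time. The selection procedure still visits every ground rule of the oblivious chase, and it is open how fast a set of comparable size can be found. We also give no useful bound on the constants, or on the complexity of computing the rewriting.

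Finally, our argument relies on models being preserved under composition with maps between domains. This can fail for the strong existential quantifier of MV-Datalog±, so an analogue of Theorem 1 for that language would need a different argument.

## Appendix A Proof Details

*Proof of Lemma 1.* Write $X_u$ for the bag at node $u$, and root the tree at a bag containing the head variables. Assign each occurrence of a body atom to a node whose bag contains its variables. Delete all subtrees to which nothing is assigned. Let $Y_u$ be the set of variables in the atoms assigned to the subtree at $u$.

For a node $u$ with parent $v$, introduce a fresh atom $P_u(\mathbf y_u)$, where $\mathbf y_u$ lists $Y_u\cap X_v$. By connectivity, these variables lie in $X_u$. The rule at $u$ has as its body the atoms assigned to $u$ and the fresh atoms of its children. Its head is $P_u(\mathbf y_u)$ and its tolerance is $0$. At the root we use the head and tolerance of $r$ instead.

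Every head variable of the rule at $u$ lies in $Y_u\cap X_u$, and hence in its body. Property 1 is immediate. Property 3 holds because each fresh atom occurs once as a head and once in a body.

For property 2, consider the least total cost of the atoms assigned to the subtree at $u$, over all groundings of $Y_u$ that send $\mathbf y_u$ to a tuple $\mathbf b$. Give $P_u(\mathbf b)$ the minimum of this value and $1$.

Take a grounding of the rule at $u$. If one of its fresh body atoms has cost $1$, it is satisfied. Otherwise choose optimal groundings for the children. The variables below different children overlap only within $X_u$, where they are already fixed. So these groundings and the given one combine to a grounding of $Y_u$ whose total cost is the cost of the body. The rule is then satisfied by the definition of $P_u$, or, at the root, because $r$ holds. ∎

For Lemma 2 we need a covering construction. Let $\mathcal F$ be a family for $\rho$, so that it contains all singletons of $V$. An *$\mathcal F$-system* consists of a finite set $W$, a map $\pi\colon W\to V$, and for each $S\in\mathcal F$ a probability distribution $\lambda_S$ on the maps $s\colon S\to W$ with $\pi\circ s=\mathrm{id}$. We require $\lambda_T$ to be the marginal of $\lambda_S$ whenever $T\subseteq S$.

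A *face* is a set $s(S)$ with $\lambda_S(s)>0$. Subsets of faces are faces, and $\pi$ maps each face injectively onto a member of $\mathcal F$. We also require every singleton of $W$ to be a face.

**Lemma 5.** *For every $L$ there is an $\mathcal F$-system with the following property. For each $Z\subseteq W$ with $|Z|\le L$ there are a surjection $\varphi\colon Z\to Z'$ and a map $g\colon Z'\to V$ with $g\circ\varphi=\pi|_Z$, such that the hypergraph of the sets $\varphi(e)$, for faces $e\subseteq Z$, has a tree decomposition in which $g$ maps every bag injectively onto a member of $\mathcal F$.*

*Proof.* In a system, call a nonempty set $O\subseteq W$ an *obstruction* if, for some $d_O\ge2$, each maximal face within $O$ has $d_O$ elements, and each element of $O$ lies in exactly $d_O$ of these faces.

By Beeri et al. (1983), a hypergraph has a tree decomposition whose bags are hyperedges if its primal graph is chordal and every clique of that graph lies in a hyperedge. Consider the faces within a set $Z$. A chordless cycle of length at least four is an obstruction with $d_O=2$. A minimal clique $O$ that is not a face is an obstruction with $d_O=|O|-1\ge2$. So if $Z$ contains no obstruction, its faces have a tree decomposition whose bags are faces.

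We define the *twist* of a system. For every obstruction $O$, distinguish one maximal face $e_O$ within it. The new elements are the old elements equipped with a label in $\mathbb Z/d_O\mathbb Z$ for each obstruction $O$ containing them. Let $p$ be the map that forgets the labels, and use $\pi\circ p$ as the new map to $V$.

To sample the new distribution for $S$, first sample $s$ from $\lambda_S$. Then, independently for each $O$, choose the $O$-labels on $e=s(S)\cap O$ uniformly. If $e$ is a maximal face within $O$, condition on their sum being $1$ when $e=e_O$ and $0$ otherwise.

A proper subset of $e$ is never a maximal face within $O$, and its labels are uniform whether or not we have conditioned. Thus the new distributions have consistent marginals, and all singletons are faces. Moreover, $p$ maps faces to faces.

Suppose we choose a preimage $\iota(o)$ for each $o\in O$. Then $\iota(e)$ fails to be a face for some maximal face $e$ within $O$. Otherwise all the equations on the $O$-labels would hold. Their sum counts each label $d_O$ times, giving $0=1$ modulo $d_O$.

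Start with $W_0=V$, where $\lambda_S$ is concentrated on the inclusion of $S$. Let $W_j$ be the twist of $W_{j-1}$, and take $W=W_{2^L}$. For $Z\subseteq W$ with $|Z|\le L$, let $Z_j$ be its image in $W_j$. Let $n_j<2^L$ be the number of subsets of $Z_j$ that are not faces.

A choice of preimages $Z_{j-1}\to Z_j$ maps non-faces injectively to non-faces. If $Z_{j-1}$ contains an obstruction, it also maps some face to a non-face, so $n_j>n_{j-1}$. This cannot happen in all $2^L$ steps. Hence some $Z_j$ contains no obstruction. Take this set as $Z'$, with $\varphi$ and $g$ the projections. ∎

*Proof of Lemma 2.* Suppose $\mathcal F$ is sufficient. By Farkas' lemma, $\mathrm{sl}(\rho,c)$ is a nonnegative combination of the constant $1$, the functions $\mathrm{sl}(g_i(r_i),c)$, and the functions $c(G)$ and $1-c(G)$ for atoms $G$ of $\rho$. Substitute $c=\omega\circ z$. By Lemma 1, after extending $\omega$, the slack of $z(g_i(r_i))$ is a sum of nonnegative terms, each depending only on the restriction of $z$ to the image of a bag. The other terms depend only on the variables of one atom. So $f_\omega$ is $\mathcal F$-decomposable.

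Now suppose $\mathcal F$ is not sufficient. Write $\rho$ as $B_1\otimes\dots\otimes B_\ell\to H$, with tolerance $\kappa$. Every local consequence $(r,g)$ gives an inequality
$$c(H)\le\sum_{B}n_B\,c(B)+\kappa',$$
where $B$ ranges over the distinct body atoms of $\rho$, the $n_B$ are natural numbers, and $\kappa'$ comes from a finite set. By Dickson's lemma, finitely many of these inequalities imply all the others for $c\ge0$. As $\mathcal F$ is not sufficient, some rational $c$ with values in $[0,1]$ satisfies all of them and violates $\rho$. Choose a rational $\delta>0$ with
$$\sum_{i=1}^\ell\bigl(c(B_i)+\delta\bigr)+\kappa<c(H).\tag{1}$$

Take the system of Lemma 5 for $L=\lceil a/\delta\rceil$. A *copy* of an atom $G$ of $\rho$ is an atom $s(G)$ with $\lambda_{\mathrm{vars}(G)}(s)>0$. The map $\pi$ sends each copy of $G$ to $G$. Let $D$ be the set of copies of body atoms, and give each copy of $B_i$ the value $d=c(B_i)+\delta<1$. Let $\omega=\mathrm{val}_d$, taken over all ground rules of $\Pi$ over $W$. This is a rational model of $\Pi$, in which every copy of $B_i$ costs at most $c(B_i)+\delta$.

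We claim that every copy $H'$ of $H$ costs at least $c(H)$. Otherwise $H'$ has a derivation of price less than $c(H)\le1$. This derivation has fewer than $1/\delta$ leaves. Since head variables occur in bodies, all its constants occur in its leaves. They therefore form a set $Z$ with $|Z|\le L$.

Take $\varphi$, $Z'$ and $g$ from Lemma 5, and read the elements of $Z'$ as variables. Let $r$ be the rule whose body consists of the $\varphi$-images of the leaves, whose head is $\varphi(H')$, and whose tolerance is that of the derivation. For any grounding $h$ of $r$, the map $h\circ\varphi$ turns the steps of the derivation into ground rules of $\Pi$ whose slacks sum to the slack of $h(r)$. So every model of $\Pi$ satisfies $r$.

The constants of each copy form a face, and $g\circ\varphi=\pi|_Z$. Hence $(r,g)$ is an $\mathcal F$-local consequence. Its inequality bounds $c(H)$ by the price of the derivation, a contradiction. This proves the claim.

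Next we define a linear functional $\tilde{\mathbb E}$ on the functions $W^V\to\mathbb R$. Fix $w_0\in W$. The indicators $[z|_T=u]$, for $T\subseteq V$ and $u\in(W\setminus\{w_0\})^T$, form a basis. Those with $T\subseteq S$ span the functions of $z|_S$. Let $\tilde{\mathbb E}$ take the value $\lambda_T(u)$ on such an indicator if $T\in\mathcal F$, and $0$ otherwise.

Since the marginals are consistent, $\tilde{\mathbb E}$ agrees with expectation under $\lambda_S$ on functions of $z|_S$, for every $S\in\mathcal F$. It is therefore nonnegative on $\mathcal F$-decomposable functions. But the bounds on the costs of copies and (1) give $\tilde{\mathbb E}f_\omega<0$. So $f_\omega$ is not $\mathcal F$-decomposable.

For decidability, recall that models are preserved under composition with maps. A rule $r$ thus holds in all models of $\Pi$ exactly when its identity grounding holds in all models over $\mathrm{vars}(r)$. Linear programming decides this. It also decides whether given local consequences are witnesses, and whether $f_\omega$ is decomposable for a given rational model $\omega$. Enumerate in parallel the finite sets of local consequences and the rational models. By the above, we find either witnesses or a model with $f_\omega$ not decomposable, and never both. ∎

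For Lemma 3 we use a standard entropy argument, similar to that of Chan et al. (2016).

**Lemma 6.** *Let $X$ be a random element of $W^N$ that takes each value with probability at most $m|W|^{-|N|}$. For $k\ge1$ and $\eta>0$ there is $J\subseteq N$ with $|J|\le2k\eta^{-2}\ln m$ such that the following holds. For every $T\subseteq N\setminus J$ with $|T|\le k$, the law of $(X_J,X_T)$ is within $\ell_1$-distance $\eta$ of the law of $X_J$ paired with an independent uniform element of $W^T$.*

*Proof.* Let $\Delta(J)$ be $|J|\ln|W|$ minus the entropy of $X_J$. The difference $\Delta(J\cup T)-\Delta(J)$ is the relative entropy of the first law in the statement with respect to the second. So $\Delta$ is monotone, with $\Delta(\emptyset)=0$ and $\Delta(N)\le\ln m$.

Starting from $J=\emptyset$, add a set $T$ of size at most $k$ whenever this increases $\Delta$ by more than $\eta^2/2$. This happens at most $2\eta^{-2}\ln m$ times. When the process stops, Pinsker's inequality gives the claim. ∎

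*Proof of Lemma 3.* Put $k=|V|$. By Lemma 2 there is a model $\omega$ over some $W$ for which $f=f_\omega$ is not $\mathcal F$-decomposable. The decomposable functions form a finitely generated cone. Hence there are $\Lambda\colon W^V\to[-1,1]$ and $\theta>0$ such that $\langle\Lambda,f'\rangle\ge0$ for all decomposable $f'$, while
$$\langle\Lambda,f\rangle=-3\theta|W|^k.$$
Here $\langle\cdot,\cdot\rangle$ is the standard inner product. Put $\varepsilon=\theta$, $U=\max f+\varepsilon$ and $\eta=\theta/U$. None of these depends on $A$.

Consider an $\varepsilon$-formulation of size $R$, and let $N$ be the set of constants in $A$. For each $x\in W^N$, the restriction of $\omega\circ x$ to $A$ lies in $M_0(\Pi,A)$. Choose a solution of the LP that projects to it. Let $q_t(x)\ge0$ be the slack of the $t$-th inequality at this solution, and put $q_0(x)=1$.

Let $h$ be injective with $h(\rho)\in\Gamma(\Pi,A)$. The inequality $\mathrm{sl}(h(\rho),c)+\varepsilon\ge0$ holds on all solutions. Farkas' lemma therefore gives numbers $b_t(h)\ge0$ with
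$$f(x\circ h)+\varepsilon=\sum_{t=0}^Rb_t(h)\,q_t(x)\qquad\text{for all }x\in W^N.\tag{2}$$
Discard the $q_t$ that vanish identically, and rescale so that each remaining $q_t$ has mean $1$. Put $m_t=\max_xq_t(x)\ge1$. Averaging (2), and evaluating it at a maximiser of $q_t$, gives
$$\sum_tb_t(h)\le U\qquad\text{and}\qquad b_t(h)\le U/m_t.\tag{3}$$

Let $X^t$ take the value $x$ with probability $q_t(x)|W|^{-|N|}$, and let $J_t$ be the set that Lemma 6 gives for $X^t$, $m_t$, $k$ and $\eta$. These objects do not depend on $h$. Let $p_{t,h}$ be the probability mass function of $X^t\circ h$.

Since $h$ is injective, each $z\in W^V$ equals $x\circ h$ for exactly $|W|^{|N|-k}$ maps $x$. Summing (2) over these maps gives
$$|W|^{-k}\bigl(f(z)+\varepsilon\bigr)=\sum_tb_t(h)\,p_{t,h}(z).$$
Taking the inner product with $\Lambda$ yields
$$\sum_tb_t(h)\,\langle\Lambda,p_{t,h}\rangle\le-2\theta.\tag{4}$$

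Put $S_{t,h}=h^{-1}(J_t)$. By Lemma 6 with $T=h(V\setminus S_{t,h})$, the function $p_{t,h}$ is within $\ell_1$-distance $\eta$ of a nonnegative function of $z|_{S_{t,h}}$. If $S_{t,h}\in\mathcal F$, this implies $\langle\Lambda,p_{t,h}\rangle\ge-\eta$. By (3), these indices contribute at least $-\eta U=-\theta$ to (4). For all other indices the inner product is at least $-1$. Using (3) again,
$$\theta\le\sum_{t:\,S_{t,h}\notin\mathcal F}b_t(h)\le U\sum_{t:\,S_{t,h}\notin\mathcal F}\frac1{m_t}.\tag{5}$$

For $T\subseteq N$ with $|T|\le k$, define
$$\mathrm{wt}(T)=\sum_{t:\,T\subseteq J_t}\frac1{m_t},$$
and let $\mathcal H$ consist of the sets $T$ with $\mathrm{wt}(T)\ge\eta2^{-k}$. There are at most $2^k$ possible values of $S_{t,h}$. So (5) shows that every $h$ has $h(S)\in\mathcal H$ for some $S\notin\mathcal F$. Finally,
$$\eta2^{-k}|\mathcal H|\le\sum_T\mathrm{wt}(T)\le\sum_t\frac{(1+|J_t|)^k}{m_t}\le(R+1)\sup_{m\ge1}\frac{(1+2k\eta^{-2}\ln m)^k}{m}.$$
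The supremum is finite and independent of $A$. ∎

*Proof of Lemma 4.* Let $\mathcal T$ be the collection of the sets of constants of the atoms in $A$. Each set belongs to boundedly many atoms, so $|\mathcal T|\ge|A|/C$. For each $T\in\mathcal T$ choose any number
$$y_T\in\left[\frac12+\frac{|T|}{2a+2},\ \frac12+\frac{|T|+1}{2a+2}\right],$$
and give cost $y_T$ to all atoms whose set of constants is $T$.

A body with at least two atom occurrences then costs at least $1$. In a rule with one body atom, the head uses a subset of the constants of the body, so it costs no more than the body. Every such assignment thus lies in $M_0(\Pi,A)$, and the projection $Q$ of the LP has dimension at least $|\mathcal T|$.

Suppose the LP has $R$ inequalities. A direction that preserves its equations and all $R$ slacks gives a whole line of solutions. Since $Q$ is bounded, such a direction projects to zero. Hence $\dim Q\le R$, and $R\ge|A|/C$. ∎
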